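# Long-time analysis for heavy ball methods: The lifetime of connectivity and dropout-stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks trained by the stochastic heavy ball method (SHB) in the mean-field scaling are dropout-stable, and independent runs are connected by low-loss paths. For width $n$, the known guarantees cover training times up to about $\log\log n$. We ask whether longer training can destroy these properties, and when. For $L$ layers and bounded activations, we prove that the worst-case lifetime of both is of order $n^{1/(L-1)}$. Our main result is a learning problem on which, at that time, two independent runs have almost zero loss and yet, with probability close to $1/2$, every continuous path between them crosses a network that is essentially no better than random guessing. This construction uses a tailor-made activation. Dropout-stability fails at the same threshold already for a smoothed hard tanh on two-dimensional data.

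## 1 Introduction

Independently trained neural networks can usually be joined by a curve along which the loss stays low (Garipov et al., 2018; Draxler et al., 2018). Kuditipudi et al. (2019) derive this property from *dropout-stability*, the ability of a network to keep its loss when half of its neurons are removed. Both properties have been proved in the mean-field regime, by Shevchenko and Mondelli (2020) for SGD and by Wu, Kungurtsev and Mondelli (2022) for SHB.

These proofs compare the network with its infinite-width limit, and their constants grow quickly with the training time $T$. For SHB the constant is of order $e^{e^T}$, while the experiments of Wu et al. show little dependence on $T$. This leaves open whether the restriction on time is real: *can training itself drive two runs into different components of the landscape, and how long does that take?*

We show that it can, and we determine the time scale at every depth. Our contributions are the following.

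1. Dropout-stability and connectivity hold whenever $T\ll n^{1/(L-1)}$ (Theorem 4.1).
2. At $T=Cn^{1/(L-1)}$, two runs with the same data distribution, initialization law and hyperparameters can be separated by a barrier that does not shrink with the width (Theorem 5.1). The barrier holds for all continuous paths and all permutations of the neurons.
3. Beyond the same threshold, the dropout error can diverge for a fixed activation and a bounded initialization. Up to a logarithmic factor, one data distribution works for all widths and times (Theorem 6.1).

**Organization of the paper.** Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4–6 state the results, and Section 7 discusses their limits. The appendices contain the proofs.

## 2 Related work

**Connectivity of trained networks.** The two-layer bound of Shevchenko and Mondelli (2020) has a constant $Ke^{KT^3}$, and they list the improvement of such exponential dependence as open. Our low-loss paths use the construction of Kuditipudi et al. (2019). That paper also exhibits an overparameterized landscape with disconnected global minima, without analyzing which minima training finds. We know of no earlier proof of a width-independent barrier, over all paths, between the outputs of two identically distributed runs.

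**Long training times.** Glasgow and Bruna (2026) obtain a uniform-in-time mean-field approximation for shallow networks whose limiting loss decays fast enough. We assume no decay. E and Wojtowytsch (2020) show that energy dissipation gives polynomial growth of path norms under gradient flow, and they approximate networks of bounded path norm by Maurey's sampling argument. Theorem 4.1 adapts these two ideas to discrete stochastic dynamics with momentum.

**Ingredients of the lower bounds.** We borrow threshold secret sharing (Shamir, 1979), in a real-valued form close to erasure-robust frames (Fickus and Mixon, 2012). The idea of storing a table in the activation appears in Maiorov and Pinkus (1999). We also use the perceptron argument (Novikoff, 1962) and balancedness of layers (Du, Hu and Lee, 2018).

## 3 Problem setup

### 3.1 Network architecture

The network has $L\ge2$ layers, hidden widths $n_1=\dots=n_{L-1}=n\ge2$, output width $n_L=1$, and input $x\in\mathbb R^D$:
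$$H_1(j)=w_1(j)^Tx,\qquad H_{l+1}(i)=\frac1{n_l}\sum_{j=1}^{n_l}w_{l+1}(j,i)\,\sigma_l(H_l(j)),\qquad f(x;W)=H_L .$$
We abbreviate the middle formula as $H_{l+1}=w_{l+1}\sigma_l(H_l)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ always *average* over neuron indices, and $\|W\|^2=\sum_l\|w_l\|^2$. The ordinary Euclidean norm is $|\cdot|$.

The risk is $R(W)=\mathbb E\,R(y,f(x;W))$. Given non-empty sets $A_l\subset[n]$, the dropout network $f_A$ averages over $A_l$ instead of $[n]$ in layer $l$. Its risk is $R_{\rm drop}(W;A)$. Two parameters $W,W'$ are *$\epsilon$-connected* if some continuous path joins them with risk at most $\max\{R(W),R(W')\}+\epsilon$.

### 3.2 Training algorithm

Gradients are taken for $\langle\cdot,\cdot\rangle$, which gives the layerwise scaling of Wu et al. (2022). With friction $\gamma>0$ and step size $\varepsilon$, SHB is
$$W_{k+1}=W_k+(1-\gamma\varepsilon)(W_k-W_{k-1})-\varepsilon^2g_k,\tag{1}$$
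where $g_k$ is the gradient of the loss on a fresh sample. The *solution at time $T$* is $W_{\lfloor T/\varepsilon\rfloor}$.

### 3.3 Assumptions

**Assumption 3.1.** For a constant $K$:

- **(A1)** (Boundedness) Each $\sigma_l$ is $C^2$ with $|\sigma_l|,|\sigma_l'|,|\sigma_l''|\le K$, and $|x|\le K$. The loss $R(y,\cdot)$ is non-negative and convex, $R(y,0)\le K$, and its derivative is $K$-bounded and $K$-Lipschitz.
- **(A2)** (Weights) The law of $W_0$ is invariant under permutations of the neurons of each hidden layer. Initially $|w_l(j,i)|\le K$ for $l\ge2$.
- **(A3)** (Momentum) $W_{-1}=W_0$.

There is no tail condition on the first layer. In all our examples the initial weights are i.i.d. within layers and independent across layers.

## 4 Dropout-stability and connectivity before the threshold

**Theorem 4.1.** *Let Assumption 3.1 hold. There are $c,C>0$, depending only on $K,L,\gamma$, such that for $T\ge1$ and $\varepsilon\le cT^{-L}$ there is an event $\mathcal G$ of probability at least $1-\exp(-c/(\varepsilon T^{L-1}))$ with the following properties.*

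*(i) For fixed sets $A_l$, the solution $W$ at time $T$ satisfies*
$$\mathbb E\big[|R(W)-R_{\rm drop}(W;A)|^2\,\big|\,\mathcal G\big]\le C\sum_{l=1}^{L-1}\frac{T^{L-l}}{|A_l|}.$$

*(ii) If $\mathcal G$ occurs in two runs, their solutions at time $T$ are $CT^{L-1}/n$-connected, by a path of $O(L)$ segments.*

The bounds contain neither the input dimension nor a discretization term. The proof, in Appendices A and B, does not use the mean-field limit. By symmetry, a fixed dropout pattern behaves like a random one, so it suffices to control the size of the weights.

## 5 Loss of connectivity

**Theorem 5.1.** *Fix $L\ge2$, $\gamma>0$ and $\delta\in(0,1/20)$. There are $K,C_*$, depending only on these, such that the following holds for all large $n$.*

*(i) There is a binary classification problem with $D=1$ satisfying Assumption 3.1 with this property. Let $T\ge C_*n^{1/(L-1)}$, let $\varepsilon$ be small enough given $n$ and $T$, and run SHB twice, independently. With probability at least $1/2-\delta$, both solutions have risk at most $\delta$, and every continuous path between them contains a network with*
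$$\Pr[\,yf(x;W)\le0\,]\ge\tfrac12-\delta\qquad\text{and}\qquad R(W)\ge\tfrac18-\tfrac\delta4 .$$
*This remains true after permuting the neurons of either solution.*

*(ii) For $L=2$, one can also require $|w_1(j)|\le K$ at initialization, if the condition on $T$ is replaced by $T\ge n^{C_*}$.*

In particular, the two solutions are not $1/16$-connected. Part (i) shows that the horizon in Theorem 4.1 is optimal up to a constant. Part (ii) satisfies every two-layer assumption of Wu et al. (2022), with $K$ independent of $n$. Hence their connectivity guarantee cannot be made uniform in time.

The proof is in Appendices C and D, and its idea is as follows. The label is encoded twice, in two families of $n$ noisy features that we call *shares*. Any $0.6n$ shares of one family reveal the label, while $n/2$ shares of each family reveal almost nothing. A first-layer neuron can read only one share. A small imbalance in the initialization sends all reading neurons to the same family, each family being equally likely. A path from one family to the other must pass through a network that holds too few shares of either.

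In this example the imbalance vanishes at infinite width, and the mean-field dynamics is stationary. The finite network of part (i) moves a constant distance by time $O(\log n)$. Thus a coupling with the mean-field limit could not prove Theorem 4.1.

## 6 Loss of dropout-stability

Let $\sigma_*$ be a smoothed hard tanh: it is odd, $C^2$, piecewise polynomial and concave on $[0,\infty)$, with $\sigma_*(z)=z$ on $[-1,1]$ and $\sigma_*=3/2$ on $[2,\infty)$. Let $R(y,\hat y)=\ell(y\hat y)$ be the smoothed hinge loss,
$$\ell(z)=\tfrac14(1-z)_+^2\quad(z\ge-1),\qquad \ell(z)=-z\quad(z\le-1).\tag{2}$$

**Theorem 6.1.** *Fix $L\ge2$ and $\gamma>0$. Take $D=2$, the loss (2), and the activation $\sigma_*$ in every layer. There is a bounded i.i.d. initialization for which the following holds, with inputs satisfying $|x|\le1$. Let $m=|A_1|\le n/2$ tend to infinity, let $T\geq2$, and let $\varepsilon$ be small enough given $n$ and $T$.*

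*(i) If $T^{L-1}/m\to\infty$, then for a data distribution depending on $T$ but not on $n,m$, the solution at time $T$ satisfies*
$$\Pr[R(W)\le1]\to1\qquad\text{and}\qquad R_{\rm drop}(W;A)\to\infty\ \text{ in probability}.$$

*(ii) A single data distribution gives this conclusion whenever $(T/\log^2T)^{L-1}/m\to\infty$.*

Examples near the decision boundary make every layer grow like $\sqrt T$. The upper $L-1$ layers then amplify the sampling error $m^{-1/2}$ of the first. Appendix E gives the proof.

## 7 Discussion and future directions

Under Assumption 3.1, the worst-case lifetime of both properties is of order $n$ for two layers, $\sqrt n$ for three layers, and $n^{1/(L-1)}$ in general.

**Standard activations.** In Theorem 5.1 the learning problem, including the first activation, depends on $n$. In part (i) the initial first-layer weights have polynomial size. We do not know whether training can disconnect tanh networks, or what the exact lifetime of connectivity is under a uniformly sub-Gaussian initialization. For dropout-stability, Theorem 6.1 settles the second question.

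**Large step sizes.** Our lower bounds hold for sufficiently small $\varepsilon$. It is open whether gradient noise at a constant step size can shorten the lifetimes.

---

**Organization of the appendix.** Appendices A and B prove Theorem 4.1. Appendix C sets up the dynamics used in both lower bounds, which are proved in Appendices D and E. Appendix F states the standard facts we use. Constants $c,C>0$ may change from line to line and never depend on $n$, $T$ or $\varepsilon$.

## A A-priori estimates

In this appendix the hidden widths may differ. Define the backward pass by
$$\Delta_L=1,\qquad \pi_l(j)=\langle w_{l+1}(j,\cdot),\Delta_{l+1}\rangle,\qquad\Delta_l=\sigma_l'(H_l)\,\pi_l .$$
The gradient of $f$ has entries $\Delta_1(j)x$ in the first layer and $\sigma_{l-1}(H_{l-1}(j))\Delta_l(i)$ in layer $l\ge2$.

Call $W$ *regular* if, for a fixed constant $C$ and all $l\ge2$,
$$\|w_l\|\le C\sqrt T,\qquad \max_j\|w_l(j,\cdot)\|\le CT^{1+(L-l)/2}.$$
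The first condition gives $\|\Delta_l\|\le CT^{(L-l)/2}$. The second then gives $\max_j|\pi_l(j)|\le CT^{L-l}$.

**Lemma A.1.** *Let $W$ be regular. Suppose $\tilde H_1=H_1+e_1$ and $\tilde H_{l+1}=w_{l+1}\sigma_l(\tilde H_l)+e_{l+1}$. Put $\mathcal S=\sum_lT^{(L-l)/2}\|e_l\|$ and $d_l=\tilde H_l-H_l$. Then*
$$T^{(L-l)/2}\|d_l\|\le C\mathcal S,\qquad \Big|d_L-\sum_l\langle\Delta_l,e_l\rangle\Big|\le C\mathcal S^2 .$$

*Proof.* The first bound follows from $\|d_{l+1}\|\le C\sqrt T\|d_l\|+\|e_{l+1}\|$. By Taylor's formula,
$$\big|\langle\Delta_{l+1},d_{l+1}-e_{l+1}\rangle-\langle\Delta_l,d_l\rangle\big|\le K\max_j|\pi_l(j)|\,\|d_l\|^2\le C\mathcal S^2 .$$
Summing over $l$ gives the second. ∎

Apply the lemma to the network $W+v$. Here $e_1=v_1^Tx$ and $e_{l+1}=v_{l+1}\sigma_l(\tilde H_l)$, so $\mathcal S\le CT^{(L-1)/2}\|v\|$. Replacing $\tilde H_l$ by $H_l$ in $\langle\Delta_{l+1},e_{l+1}\rangle$ costs at most $C\|v\|\mathcal S$. Hence, for regular $W$ and some $\Lambda=CT^{L-1}$,
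$$R(W+v)\le R(W)+\langle\nabla R(W),v\rangle+\tfrac\Lambda2\|v\|^2,\tag{3}$$
and every sample gradient at $W$ has squared norm at most $\Lambda$.

**Lemma A.2.** *If $\varepsilon\le cT^{-L}$, then all $W_k$ with $k\le T/\varepsilon$ are regular with probability at least $1-\exp(-c/(\varepsilon T^{L-1}))$.*

*Proof.* Write $\beta=1-\gamma\varepsilon\in[0,1]$ and $v_k=W_k-W_{k-1}$. Let $R_0=K+K^3\ge R(W_0)$, and let $k_*$ be the first $k$ with $\|W_k-W_0\|^2>8(R_0+2)T/\gamma$. We consider only indices up to $T/\varepsilon$.

Before $k_*$ the first regularity condition holds. So each row of the sample gradient in layer $l$ has norm at most $CT^{(L-l)/2}$. By (1), a row moves by at most $\varepsilon/\gamma$ times this bound per step, which gives the second condition.

Let $N_k=g_k-\nabla R(W_k)$ and $E_k=R(W_k)+\beta^2\|v_k\|^2/(2\varepsilon^2)$. From (1),
$$2\varepsilon^2\langle g_k,v_{k+1}\rangle\le\beta^2\|v_k\|^2-\|v_{k+1}\|^2 .$$
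Together with (3) and $\varepsilon\Lambda\le\gamma/2$, this gives for $k<k_*$
$$E_{k+1}\le E_k-\frac\gamma{4\varepsilon}\|v_{k+1}\|^2-\beta\langle N_k,v_k\rangle+2\varepsilon^2\Lambda .$$

Put $\lambda=\gamma/(4\varepsilon\Lambda)$. By Hoeffding's lemma, the process $\exp\sum_{i<k}\big(-\lambda\beta\langle N_i,v_i\rangle-\lambda^2\Lambda\|v_i\|^2/2\big)$, stopped at $k_*$, is a supermartingale. It stays below $e^\lambda$ with probability at least $1-e^{-\lambda}$. On that event, for $k\le k_*$,
$$\frac\gamma{8\varepsilon}\sum_{i\le k}\|v_i\|^2\le R_0+1+2\varepsilon T\Lambda\le R_0+2 .$$
Cauchy–Schwarz gives $\|W_k-W_0\|^2\le8(R_0+2)T/\gamma$. Therefore $k_*>T/\varepsilon$. ∎

## B Proof of Theorem 4.1

Let $\mathcal G$ be the event that all iterates up to time $T$ are regular, and put $\Gamma=\sum_lT^{L-l}/|A_l|$.

**Dropout-stability.** Fix a regular $W$, and draw the sets $A_l$ independently and uniformly with the given sizes. Compute the dropout pre-activations $\tilde H_l$ at all neurons, including the removed ones. They have the form of Lemma A.1, where $e_1=0$ and $e_{l+1}$ is the error of a sample mean over $A_l$.

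Since $\tilde H_l$ depends only on $A_1,\dots,A_{l-1}$, we have $\mathbb Ee_{l+1}=0$ and $\mathbb E\|e_{l+1}\|^2\le K^2\|w_{l+1}\|^2/|A_l|$. Thus $\mathbb E\mathcal S^2\le C\Gamma$, and for every $x$,
$$\mathbb E_A|f_A-f|^2\le C\Gamma,\qquad|\mathbb E_Af_A-f|\le C\Gamma.\tag{4}$$
Permuting neurons commutes with (1) and preserves both $\mathcal G$ and the law of $W_0$. So fixed sets and uniformly random sets give the same distribution of the dropout error. Since the loss is Lipschitz, (i) follows.

**Connectivity.** By (4) and the smoothness of the loss, $\mathbb E_AR_{\rm drop}\le R+C\Gamma$. Let $m=\lfloor n/2\rfloor\ge n/3$. Keeping $m$ neurons in some layers at most triples the regularity constant. Starting from $U_L=W$, we can therefore choose $U_{L-1},\dots,U_1$ such that $U_l$ keeps $m$ neurons of layer $l$ of $U_{l+1}$, and $R(U_l)\le R(W)+CT^{L-1}/n$.

We embed a narrower network by rescaling the outgoing weights of its neurons. The other neurons are *idle*, meaning that their weights into the active neurons and the output are zero. Their incoming weights do not affect $f$.

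To go from $U_{l+1}$ to $U_l$, write the hidden layers above $l$ of $U_l$ on idle neurons, and then interpolate the output layer linearly. The interpolated function is a convex combination of the two networks, so its risk is at most the larger of their risks.

It remains to join the half-width networks $U_1,U_1'$ of the two runs. An active neuron can be moved to an idle position without changing $f$: copy its incoming weights, then transfer its outgoing weights linearly. Doing this one layer at a time makes the two active sets disjoint. We then write $U_1'$ on its positions and interpolate the output layer once more. A last segment adjusts the idle weights. ∎

## C Reduced dynamics for the lower bounds

By Lemma F.4, it suffices to study the finite-width ODE
$$\mathcal LW=-\nabla R(W),\qquad\dot W(0)=0,\qquad\text{where }\mathcal L=\partial_t^2+\gamma\partial_t .$$
Any $C^2$ function with $\dot F(0)=0$ satisfies
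$$F(t)=F(0)+\int_0^t\kappa(t-t')\,\mathcal LF(t')\,dt',\qquad\kappa(u)=\frac{1-e^{-\gamma u}}\gamma\in[0,1/\gamma].\tag{5}$$
The energy $\mathcal E=R+\|\dot W\|^2/2$ obeys $\dot{\mathcal E}=-\gamma\|\dot W\|^2$. Our examples have $\mathcal E(0)\le1$, so
$$\int_0^\infty\|\dot W\|^2\,dt\le1/\gamma,\qquad\|W(t)-W(0)\|\le\sqrt{t/\gamma}.\tag{6}$$

Both examples use the loss (2) and $\sigma_l=\sigma_*$ for $l\ge2$. Initially all entries of $w_2$ equal $4$, and all entries of $w_3,\dots,w_L$ equal $c_0=(25+2/\gamma^2)^{1/2}$. By uniqueness, $w_2(j,i)=b(j)$ and $w_l\equiv c_l$ for $l\geq3$ at all times. Therefore
$$f=G(h),\qquad h=\langle b,\sigma_1(H_1)\rangle,\qquad G(h)=c_L\sigma_*(\cdots c_3\sigma_*(h)).$$
Put $\Pi=c_3\cdots c_L$. If all $c_l\ge1$, then $G$ is odd and non-decreasing, $|G(h)|\le\Pi|h|$, and $G(h)=\Pi h$ whenever $\Pi|h|\le c_L$. For $L=2$, read $G(h)=h$, $\Pi=1$ and $c_L=\infty$, and omit all other conditions on the $c_l$.

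**Lemma C.1.** *Let $J=\mathbb E\big[\Pi|h|\,\mathbf 1\{\Pi yh<-c_L\}\big]$. As long as all $c_l\ge1$,*
$$c_l(t)^2\ge\|b(t)\|^2+9-\frac2\gamma\int_0^tJ .$$

*Proof.* We have
$$\tfrac12\mathcal L(c_l^2-\|b\|^2)=\dot c_l^2-\|\dot b\|^2+\mathbb E\big[|\ell'|\,y\,(c_l\partial_{c_l}G-hG')\big].$$
Concavity gives $z\sigma_*'(z)\le\sigma_*(z)$ for $z\ge0$. By the chain rule, $0\le hG'\le c_l\partial_{c_l}G\le G$ for $h\ge0$, and these quantities are odd in $h$. So the integrand is non-negative if $yh\ge0$, zero if $\Pi|h|\le c_L$, and always at least $-\Pi|h|$. Now apply (5) and (6). ∎

## D Proof of Theorem 5.1

Constants may now depend on $\delta$. Put $\alpha=\delta/2$.

### D.1 Shares of the label

**Lemma D.1.** *For large $n$ there are a subspace $\mathcal V\subset\mathbb R^n$ and a symmetric random vector $Z\in\mathcal V\cap[-1,1]^n$ such that, with absolute constants:*

*(a) If $|S|\le n/2$, some $v\in\mathcal V$ with $|v|\le C\sqrt n$ equals $1$ on $S$.*

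*(b) If $|S|\ge0.6n$, some $d\perp\mathcal V$ supported on $S$ has $\sum_kd_k=1$ and $|d|\le C/\sqrt n$.*

*(c) $\mathbb EZZ^T\preceq I/8$, and for $v\in\mathcal V$ the laws of $Z$ and $Z+v$ are within $C|v|$ in total variation.*

*Proof.* Let $\mathcal V$ be the range of a standard Gaussian $n\times M$ matrix $V$, with $M=\lfloor0.55n\rfloor$. Write $V_S$ for its rows in $S$. We use Lemma F.1.

For $|S|=\lfloor n/2\rfloor$, the least-norm solution of $V_Su=\mathbf 1$ has $|S|/|u|^2\sim\chi^2_{M-|S|+1}$. For $|S|=\lceil0.6n\rceil$, the projection $p$ of $\mathbf 1$ on $\ker V_S^T$ has $|p|^2/|S|\sim{\rm Beta}(\frac{|S|-M}2,\frac M2)$. For $t<1$, each of the events $|u|^2\ge1/t$ and $|p|^2\le t|S|$ thus has probability at most $C^nt^{n/50}$.

For a small constant $t$, a union bound excludes these events for all $S$ with high probability. Also $\|V\|_{\rm op}\le3\sqrt n$ with high probability. Fix such a $V$. Then $v=Vu$ and $d=p/|p|^2$ prove (a) and (b).

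Let $Z$ have density $q\propto\prod_k(1-z_k^2)_+^4$ on $\mathcal V$, and put $U(t)=-4\log(1-t^2)$. Since $U''\ge8$, Lemma F.2 gives the covariance bound. The density $q$ is $C^2$ with compact support, so $\int\partial_v^2q=0$. This yields
$$\mathbb E(\partial_v\log q)^2=\sum_kv_k^2\,\mathbb EU''(Z_k).$$
By Lemma F.2, the density of $Z_k$ is $e^{-U}$ times an even log-concave function. That function is non-increasing in $|t|$, whereas $U''$ is increasing in $|t|$. Hence $\mathbb EU''(Z_k)\le\int U''e^{-U}/\int e^{-U}<\infty$. The total variation distance is at most $\int|\partial_vq|\le C|v|$. ∎

For a uniform label $y=\pm1$ and independent copies $Z^+,Z^-$ of $Z$, define the shares
$$\phi^\pm=\theta n^{-1/2}y\,\mathbf 1+Z^\pm .$$
Consider at most $n/2$ fixed shares from each family. By (a) and (c), their joint laws given $y=1$ and $y=-1$ are within $C\theta$ in total variation. Fix $\theta\in(0,1)$ so small that every function $F$ of such shares has $\Pr[yF\le0]\ge1/2-\delta/4$.

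Draw $n^3$ independent triples $(y,Z^+,Z^-)$ and add their mirror images $(y,-Z^+,-Z^-)$. We fix a draw with two properties.

- The empirical second moments of $Z^\pm$ are $\preceq I$. This follows from Hoeffding's inequality applied entrywise.
- The empirical and population values of $\Pr[yF\le0]$ differ by $o(1)$, uniformly over networks $F$ with input $(\phi^+,\phi^-)\in\mathbb R^{2n}$ and the architecture of layers $2,\dots,L$. This follows from Lemma F.3, since these networks have $O(n^2)$ weights.

### D.2 The learning problem

The data distribution has finitely many inputs, of three kinds.

- *Main inputs.* There is one for each of the $2n^3$ triples, with its label. They are equally likely and have total probability $1-2\alpha$.
- *Ladder inputs.* There is one for each $\xi\in\{2^{-i}:i\geq0\}\cap[n^{-1/2},1]$, with label $1$. Their probabilities are proportional to $\xi^{-1/(L-1)}$ and sum to $\alpha$.
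- *Vote inputs.* There are two, indexed by $\pm$, each with label $1$ and probability $\alpha/2$.

Let $\iota\in(0,1]$ and $s_*>3$ be constants, fixed in Lemma D.3. Choose $C^2$ functions supported in $[-s_*-1,s_*+1]$, with absolutely bounded $C^1$ norms, as follows.

- $\psi$ is even, $\psi(0)=0$, $\psi'(s)\ge s/10$ on $[0,2]$, $\psi'\ge0$ on $[2,2+\iota]$, and $\psi=1$ on $[2+\iota,s_*]$.
- $\chi$ is odd and supported in $[-1,1]$, with $\chi(s)=s$ on $[-1/2,1/2]$.
- $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=1$ on $[2,s_*]$.

A neuron has a type $k$ and a position $s$, and we denote its feature on input $i$ by $\Phi_k(s,i)$. The features of a *worker* of type $k\in[n]$ are given in the table.

| Input | Feature |
|---|---|
| main | $\vartheta(s)\phi_k^++\vartheta(-s)\phi_k^-$ |
| ladder $\xi$ | $\xi\,\psi(s)$ |
| vote $\pm$ | $\psi(s)\pm n^{-3}\chi(s)$ |

There are two further types, the *voters* of sign $o=\pm1$. On the vote input $\pm$, a voter has feature $\mp o/n$ times a smooth bump in $s$ that is supported in $[-1,1]$ and equals $1$ near $0$. Its other features vanish.

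We realize these features with one activation. Choose the inputs $x_i\in[1,2]$ and numbers $v_k\in[1,2]$ so that, within each of the two lists
$$(v_kx_i)_{k,i}\qquad\text{and}\qquad(v_k)_k,\ (v_kx_{i'}/x_i)_{k,\,i\ne i'},$$
the entries are $n^{-C}$-separated. Independent uniform logarithms achieve this. Indeed, there are polynomially many pairs, and each log-ratio is a non-trivial integer combination of the logarithms.

Let $\Omega$ be a sufficiently large power of $n$. For $\zeta\in(0,1]$, set
$$\sigma_1(z)=\zeta^2\sum_{k,i}\Phi_k\Big(\frac z{\zeta x_i}-\Omega v_k,\ i\Big).$$
The summands have disjoint supports, so (A1) holds with $K$ independent of $n$ and $\zeta$. The term $(k,i')$ contributes to $\sigma_1(wx_i)$ only if $|w/\zeta-\Omega v_kx_{i'}/x_i|\le2(s_*+1)$. Separation therefore gives:

- **(F1)** If $w=\zeta(\Omega v_k+s)$ with $|s|\le s_*+1$, then $\sigma_1(wx_i)=\zeta^2\Phi_k(s,i)$ for all $i$.
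- **(F2)** For every other $w\in\mathbb R$, $\sigma_1(wx_i)\ne0$ for at most one $i$.

Each first-layer neuron starts at $s=0$. Independently of the others, it is a voter of uniform sign with probability $1/100$, and otherwise a worker of uniform type. Note that $1-e^{-0.99}>0.6$. With probability $1-o(1)$, the workers cover at least $0.6n$ types, no worker type occurs more than $\log n$ times, and the voters are not tied. We work on this event. Each sign has the majority with probability $1/2-o(1)$.

### D.3 The barrier

Call a neuron *positive* if $w=\zeta(\Omega v_k+s)$ for a worker type $k$ and some $s\in[1,s_*+1]$. Call it *negative* if this holds with $-s\in[1,s_*+1]$. Let $F_+$ and $F_-$ be the sets of parameters with more than $n/2$ positive neurons and more than $n/2$ negative neurons, respectively.

**Lemma D.2.** *Every continuous path from $F_+$ to $F_-$ contains a network with $\Pr[yf\le0]\ge1/2-\delta$.*

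*Proof.* The two sets are closed and disjoint, so the path has a point outside both. Consider this network on the main inputs. By (F1) and (F2), it agrees on all but at most $n$ of them with a network that reads at most $n/2$ shares of each family. By Section D.1, its error is at least $(1-\delta)(1/2-\delta/4-o(1))\ge1/2-\delta$. ∎

### D.4 The vote selects a family

While all positions satisfy $|s_j|\le s_*$, the equations for neuron $j$ of type $k_j$ are
$$\mathcal Ls_j=b(j)\,\mathbb E\big[|\ell'|G'y\,\partial_s\Phi_{k_j}(s_j,\cdot)\big],\qquad\mathcal Lb(j)=\zeta^2\,\mathbb E\big[|\ell'|G'y\,\Phi_{k_j}(s_j,\cdot)\big].\tag{7}$$
In particular, voters stay at $s=0$.

**Lemma D.3.** *There are constants $\iota,s_*,\zeta_0$ such that the following holds for $\zeta\le\zeta_0$ and large $n$, uniformly in $\zeta$. If the voters of sign $+1$ have the majority, all workers remain in $[2+\iota,s_*]$ from some time $t_1\le C\log(n/\zeta)$ on. Otherwise they remain in $[-s_*,-2-\iota]$. Moreover, on $[0,t_1]$,*
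$$|b(j)-4|\le1,\qquad|c_l-c_0|\le1,\qquad\Pi|h|\le\tfrac12,\tag{8}$$
*and we have $\int_0^{t_1}\|\mathcal Lb\|\le C$ and $\mathcal E(t_1)<1/4$.*

*Proof.* We treat the first case, the other being symmetric. We argue while $t\le\sqrt n/\zeta$ and the first two bounds in (8) hold. Then $\Pi|h|\le C\zeta^2\le1/2$, so $G'=\Pi$ and $|\ell'|=(1-yf)/2$.

On the vote inputs, $h_--h_+=2\zeta^2\rho$, where
$$\rho=n^{-2}\sum_{\rm voters}o_jb(j)-n^{-4}\sum_{\rm workers}b(j)\chi(s_j).$$
We have $|\rho|\le C/n$ and $\rho(0)\ge4n^{-2}$. The value of $|\ell'|$ on the input $+$ exceeds its value on the input $-$ by $\Pi\zeta^2\rho$. So a voter has $|\mathcal Lb(j)|\le C\zeta^4n^{-2}$, and its weight moves by $O(n^{-3/2})$. It follows that $\rho\ge n^{-2}$ throughout.

The main inputs exert no force on a worker with $|s|\le1$ or $s\in[2,s_*]$. Elsewhere their force is $O(n^{-1/2}+\zeta^2)$, because the mirror images make $yZ^\pm$ average to zero. The ladder inputs and the term $\psi$ of the vote inputs push in the direction of $\psi'$. For small $\zeta_0$, (7) therefore gives $|\mathcal Ls_j|\le C$ and
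$$\mathcal Ls_j\ge\begin{cases}c\,(s_j+\zeta^2n^{-5})&\text{on }[0,1/2],\\ c&\text{on }[1/2,2],\\0&\text{on }[2,2+\iota].\end{cases}$$

The workers have identical features until they reach $s=1$, so they move together up to that point. By (5) and comparison with the linear equation, they reach $1/2$ by time $C\log(n/\zeta)$. Until then,
$$\int s\,dt\le C\int\mathcal Ls\,dt=C(\dot s+\gamma s)\le C .$$

Speeds are bounded, so each worker crosses $[1/2,2]$ in a time bounded above and below by constants. It reaches $2$ with speed at least some $v_0>0$ that does not depend on $\iota$ or $s_*$. Take $\iota=\min\{1,v_0/(2\gamma)\}$. Inertia then carries the worker past $2+\iota$ in bounded time.

On $[2+\iota,s_*]$ the force vanishes, whatever the other weights are. The worker therefore coasts a bounded distance, and we take $s_*$ beyond its stopping point. Let $t_1$ be the time at which the last worker reaches $2+\iota$.

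Worker features vanish at $s=0$. Hence $|\mathcal Lb(j)|$ and $|\mathcal Lc_l|$ are at most $C\zeta^2(\max_js_j+1/n)$, whose integral up to $t_1$ is at most $C\zeta$. For small $\zeta_0$ this improves (8). Since also $C\log(n/\zeta)<\sqrt n/\zeta$, the argument is valid up to $t_1$.

Finally, $\mathcal E(0)\le1/4+C\zeta^4n^{-2}$, and crossing $[1/2,1]$ in bounded time dissipates at least $c\zeta^2$. ∎

### D.5 The network learns from that family

**Lemma D.4.** *Let $\zeta=\zeta_0$ and $\tau=n^{1/(L-1)}$, or let $L=2$, $\zeta\le\zeta_0$ and $\tau=n\zeta^{-4}$. There is a constant $C_*$ such that $\mathcal E(C_*\tau)<\alpha$ for large $n$.*

*Proof.* Suppose that $\mathcal E\ge\alpha$ on $[0,C_*\tau]$. Below, $c$ and $C$ do not depend on $C_*$, and $o(1)$ refers to $n\to\infty$ with $C_*$ fixed. We argue on the longest initial subinterval on which
$$c_l\ge\max\{2,\|b\|/2\}\quad\text{for all }l\ge3.\tag{9}$$
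By (8), it contains $[0,t_1]$.

*Step 1: negative margins are small.* After $t_1$ the features are frozen, and
$$yh=\zeta^2(\mu\,\bar b+\mathcal Z),\qquad\bar b=\frac1n\sum_{\rm workers}b(j).$$
Here $\mu$ equals $\theta n^{-1/2}$, $\xi$ and $1$ on the main, ladder and vote inputs, respectively. The term $\mathcal Z$ is linear in $b$. It comes from the noise in the shares on main inputs and from the voters on vote inputs, and it vanishes on ladder inputs. Its law given $\mu$ is symmetric. The covariance and multiplicity bounds give $\mathbb E\mathcal Z^2\le\|b\|^2\log n/n$.

If $\bar b\le0$, monotonicity and Jensen's inequality would give $R\ge\mathbb E\ell(G(\zeta^2\mathcal Z))\ge1/4$. This contradicts $\mathcal E(t_1)<1/4$. So $\bar b>0$ and $(yh)_-\le|\mathcal Z|$. For $L\ge3$, Markov's inequality and (6) now yield
$$\Pr[\Pi yh<-c_L]\le C(1+t)^{L-2}\frac{\log n}n=o(1),\qquad J\le C(1+t)^{L-3/2}\frac{\log n}n=o(1)\,\frac{1+t}\tau.\tag{10}$$

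*Step 2: a direction of steady progress.* Apply Lemma D.1(b) to the set of covered types. Put $b^*(j)=nd_k$ for one worker $j$ of each covered type $k$, and $b^*=0$ elsewhere. Then $\|b^*\|\le C$ and $\bar b^*=1$, and $\mathcal Z$ vanishes at $b^*$. Thus $a=\langle b,b^*\rangle$ satisfies $\mathcal La=\zeta^2\,\mathbb E[|\ell'|G'\mu]$.

With $P=\mathbb E|\ell'|\le1$, we claim that after $t_1$
$$\mathcal La\ge c\,(P-o(1))/\sqrt\tau.\tag{11}$$
For $L=2$ this is immediate from $\mu\ge\theta n^{-1/2}$. For $L\ge3$, put $\hat b=\max\{1,\|b\|\}$ and $\lambda=\Pi\hat b$. By (9), $\hat b\le C\lambda^{1/(L-1)}$. There are two cases.

- Suppose $\lambda\le\sqrt n/4$. Some ladder input has $\xi\in[1/(4\lambda),1/(2\lambda)]$. Its probability is at least $c\lambda^{1/(L-1)}/\sqrt\tau$, and on it $G'=\Pi$ and $|\ell'|\ge1/4$. It contributes at least $c\lambda^{1/(L-1)}/(\hat b\sqrt\tau)\ge c/\sqrt\tau$.
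- Suppose $\lambda>\sqrt n/4$. Then $\Pi=\lambda/\hat b\ge c\sqrt{n/\tau}$. Wherever $\ell'\ne0$, either $G'=\Pi$ or $\Pi yh<-c_L$. So (11) follows from (10) and $\mu\ge\theta n^{-1/2}$.

*Step 3: $P$ is large on average.* Convexity and $\ell(1)=0$ give $\ell(z)\le|\ell'(z)|(1-z)$. Since $f$ is linear in $w_L$, this means $R\le P-\langle w_L,\mathcal Lw_L\rangle$. Hence
$$\mathcal E\le P-\tfrac12\mathcal L\|w_L\|^2+\tfrac32\|\dot W\|^2 .$$
By (5) and (6), $\int_0^t\kappa(t-t')P(t')\,dt'\ge\alpha t/\gamma-C$.

Now integrate (11) with (5). The interval $[0,t_1]$ costs only a constant, by Lemma D.3 and $t_1=o(\sqrt\tau)$. Since $a\le C\|b\|$, we obtain
$$\|b(t)\|\ge ct/\sqrt\tau-C.\tag{12}$$

*Step 4: conclusion.* For $L\ge3$ we have $J=0$ before $t_1$. So (10) and (12) give $\int_0^tJ\le o(1)(1+\|b(t)\|^2)$. Lemma C.1 then gives $c_l^2\ge\|b\|^2/2+8$, which strictly improves (9).

Hence (12) holds at $t=C_*\tau$. Comparing it with (6),
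$$cC_*\sqrt\tau-C\le4+\sqrt{C_*\tau/\gamma}.$$
This is false for a large constant $C_*$ and large $n$. ∎

### D.6 Conclusion of the proof

With probability $1/2-o(1)$, two independent initializations have opposite majorities. By Lemmas D.3 and D.4, at every time $T\ge C_*\tau$ one trajectory is then in the interior of $F_+$ and the other in the interior of $F_-$. Both have risk below $\delta/2$. Lemma F.4 transfers this to SHB.

The sets $F_\pm$ are invariant under permutations. Lemma D.2 gives the error along the path, and $R\ge\Pr[yf\le0]/4$ gives the risk. Taking $\zeta=\zeta_0$ proves (i).

For (ii), take $\zeta=1/\Omega$. The initial first-layer weights then lie in $[1,2]$, and $\tau=n\Omega^4$ is polynomial in $n$. ∎

## E Proof of Theorem 6.1

Initialize $w_1(j)=(1,2s(j))$ with independent uniform signs $s(j)$, and the other layers as in Appendix C. The label $y$ is a uniform sign. With probability $1/2$ the input is $x_0=(0,1)$, independently of $y$. Otherwise it is $(y\xi,0)$, where $\xi$ is independent of $y$ and has a law $\nu$ on $(0,1]$ chosen below.

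**Reduction.** The second coordinate of $w_1(j)$ never moves, because $\sigma_*'(\pm2)=0$. The first coordinate $u(j)$ and the weight $b(j)$ depend only on $s(j)$, and we denote their values by $u_\pm$ and $b_\pm$.

Let $p_\pm$ be the fractions of the two signs, and put $e(j)=\sqrt{p_\mp/p_\pm}$ when $s(j)=\pm1$. The vectors $e$ and $s$ are orthonormal, so we can write $b=Be+zs$. Then $h(x_0)=3z/2$.

With probability $1-o(1)$, $p_+$ is so close to $1/2$ that $e(j)\in[0.9,1.1]$, $B(0)\ge3.6$ and $R(W(0))\le1/2$. We work on this event. Every network has risk at least $|f(x_0)|/4$, so $|f(x_0)|\le2$ at all times.

**Monotonicity.** Suppose that $c_l>2$, $b_\pm>0$ and $u_\pm>0$ up to some time. Then $x_0$ is in the linear range of $G$, so $\Pi|z|\le4/3$. All other inputs have $yh>0$. Thus $J=0$, and Lemma C.1 gives $c_l^2\ge B^2+9$. Moreover,
$$\mathcal LB=\tfrac12\mathbb E_\nu\big[|\ell'|G'\langle e,\sigma_*(u\xi)\rangle\big]\ge0,\qquad\mathcal Lu_\pm=\tfrac12\mathbb E_\nu\big[|\ell'|G'\,b_\pm\,\xi\,\sigma_*'(u_\pm\xi)\big]\ge0 .$$
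Hence $B\ge3.6$, $u_\pm\ge1$ and $B/2\le b_\pm\le2B$. By continuity, all these bounds hold forever.

**Growth.** Put $U=u_++u_-$ and $\lambda=\Pi BU$. By the preceding bounds and (6),
$$\min\{B,U\}^L\le\lambda\le C(1+t)^{L/2}.$$
Let $Q(t)=\nu([1/(8\lambda),1/(4\lambda)])$ and $I(t)=\int_0^tQ$. For $\xi$ in this interval, all activations are in their linear range and $0\le yf\le1/2$. Therefore $B\,\mathcal LB\ge cQ$ and $U\,\mathcal LU\ge cQ$. Applying (5) to $B^2$ and $U^2$, and using $Q\le1$, we get
$$\min\{B,U\}^2\ge c\,(1+I).$$

For (i), let $\nu$ have density proportional to $\xi^{-1-1/L}$ on $[c'T^{-L/2},1]$. Take $c'$ so small that the left endpoint stays below $1/(8\lambda)$ on $[0,T]$. Then
$$\dot I=Q\ge c\lambda^{1/L}/\sqrt T\ge c\sqrt{(1+I)/T},$$
so $1+I(T)\ge cT$. Put $T'=T$.

For (ii), let $\nu((0,t])=1/(1+\log(1/t))$. Then $Q\ge c/\log^2T$ on $[0,T]$. Put $T'=T/\log^2T$.

In both cases, $c_l\ge B\ge c\sqrt{T'}$ at time $T$.

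**Dropout.** The neurons of each upper layer are identical, so only $A_1$ matters. Let $p_A$ be the fraction of positive signs in $A_1$. Dropout replaces $z$ by $z+(p_A-p_+)(b_++b_-)$.

Condition on the signs outside $A_1$. The atoms of the ${\rm Bin}(m,1/2)$ law are at most $C/\sqrt m$, and $m\le n/2$. Hence, for $r>0$,
$$\Pr\big[|p_A-p_+|\le r/\sqrt m\big]\le C(r+m^{-1/2}).$$
Outside this event,
$$4R_{\rm drop}\ge|f_A(x_0)|\ge\min\Big\{cr\sqrt{T'^{\,L-1}/m}-2,\ c\sqrt{T'}\Big\}\longrightarrow\infty .$$
Since $r$ is arbitrary, Lemma F.4 completes the proof. ∎

## F Technical lemmas

**Lemma F.1** (Gaussian matrices; see Muirhead, 1982). *Let $V$ be a standard Gaussian $k\times M$ matrix and $u\in\mathbb R^k$ a unit vector. If $k\le M$, then $1/(u^T(VV^T)^{-1}u)\sim\chi^2_{M-k+1}$. If $k>M$, the squared distance from $u$ to the range of $V$ has law ${\rm Beta}(\frac{k-M}2,\frac M2)$. For $t\in(0,1)$ and $b\ge1$, one has $\Pr[\chi_r^2\le tr]\le(et)^{r/2}$ and $\Pr[{\rm Beta}(a,b)\le t]\le t^a/(a\,{\rm B}(a,b))$.*

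**Lemma F.2** (Log-concavity; Brascamp and Lieb, 1976). *Marginals of log-concave functions are log-concave. If a probability density on a convex set has the form $e^{-\Psi}$ with $\nabla^2\Psi\succeq aI$, its covariance is $\preceq I/a$.*

**Lemma F.3** (Uniform convergence; Bartlett, Maiorov and Meir, 1998). *Networks of fixed depth, with $p$ weights and a fixed piecewise polynomial activation, have VC dimension $O(p\log p)$. By the Vapnik–Chervonenkis inequality, their empirical classification errors on $N$ i.i.d. samples converge uniformly in probability to the population errors if $p\log p\,\log N=o(N)$.*

**Lemma F.4** (Small step size). *Under (A1) and (A3), fix $n$, $T$ and $W_0$. As $\varepsilon\to0$, the SHB solution at time $T$ converges in probability to the solution $W(T)$ of the ODE in Appendix C.*

*Proof.* With $r_k=(W_k-W_{k-1})/\varepsilon$, the recursion reads $r_{k+1}=r_k-\varepsilon(\gamma r_k+g_k)$ and $W_{k+1}=W_k+\varepsilon r_{k+1}$. Stop it when it leaves a bounded neighborhood of the ODE trajectory. There the drift is Lipschitz and the noise is bounded. The accumulated discretization error is $O(\varepsilon)$, and by Doob's inequality the accumulated noise is $O(\sqrt\varepsilon)$ in $L^2$. Gronwall's lemma concludes the proof. ∎
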